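\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Cb}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fT}{\mathfrak T}
\newcommand{\bff}{\mathbf f}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\no}{n_{\rm out}}
\newcommand{\na}{n_{\rm all}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Sharp Dependence on the Number of Inputs in Multi-Input\\ Neural Operator Learning in Sobolev Spaces}
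\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove upper and lower bounds for approximating and learning separately Lipschitz operators of $\lambda$ input functions, with constants independent of $\lambda$ and of the Lipschitz constants. An input of dimension $d$, regularity $n$ and Lipschitz order $k$ enters through $Q=d/(n-k)$. For fixed $\lambda$, this replaces the effective smoothness $n-2k$ of Yang, Zhang, Zhu, Liao and Liu by $n-k$ and removes their iterated logarithms. When $\lambda$ grows, approximation and generalization obey different laws. For $\lambda\le\log N$ inputs of equal complexity, the best uniform error with $N$ parameters has order $\lambda^{1+1/Q}(\log N)^{-1/Q}$. With $N$ samples of independent inputs, the minimax squared error is $(\log N)^{-2/Q}$ times $\lambda^{2/Q}$, $\lambda(\log\log\lambda)^2$ or $\lambda$, according as $Q<2$, $Q=2$ or $Q>2$. Sobolev training of a ReLU branch--trunk operator attains these rates without knowledge of the input distributions. For polynomially decaying Lipschitz constants, the bounds match for arbitrarily many inputs, and the two problems can have different exponents.
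\end{abstract}

\section{Introduction}

A neural operator is a trainable surrogate for a map between function spaces, such as the solution map of a partial differential equation. These maps often have many arguments. For example, suppose that
\[
\partial_tu=\Delta u+F(u)+f_i(x),\qquad i-1<t\le i,\quad i=1,\dots,\lambda,
\]
with a new random forcing in each time window. The final state is an operator $\G(f_1,\dots,f_\lambda)$ of $\lambda$ independent functions, which may have very different influence on it. A scaling law for such a problem should say how the error depends on the number of inputs and on their influences.

Yang, Zhang, Zhu, Liao and Liu \cite{source} obtained scaling laws for any fixed $\lambda$. Their $i$-th input ranges over a bounded subset of $W^{n_i,\infty}([-1,1]^{d_i})$, the operator is Lipschitz in this input for the $W^{k_i,\infty}$-norm, and the error is measured in $W^{\ell,\infty}$ with $\ell\in\{0,1\}$. If $n_i>2k_i$, their rate with $N$ parameters is, up to further logarithmic factors,
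\begin{equation}\label{eq:old}
\Bigl(\frac{\log N}{\log\log N}\Bigr)^{-\min_i(n_i-2k_i)/d_i}(\log\log N)^{\sum_id_i}.
\end{equation}
Their generalization bound is the square of \eqref{eq:old}, with $N$ replaced by the number of outer samples. The constants depend on $\lambda$. They propose reducing the loss $2k_i$ to $k_i$ as future work.

We achieve this reduction with the same sampling grids, and we determine the dependence on $\lambda$. Put
\[
Q_i:=\frac{d_i}{n_i-k_i},\qquad Q_{\max}:=\max_iQ_i .
\]
The next two statements are special cases of Theorems \ref{thm:app} and \ref{thm:gen}, which allow unequal $Q_i$, arbitrary Lipschitz constants and arbitrary $\lambda$.

\begin{theorem}[Informal approximation result]
Assume $n_i>k_i$. For fixed $\lambda$, the best worst-case $W^{\ell,\infty}$-error of a ReLU branch--trunk architecture with $N$ parameters has order $(\log N)^{-1/Q_{\max}}$. If all $Q_i=Q$ and all Lipschitz constants equal one, then, uniformly in $\lambda\le\log N$, it has order
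\[
\lambda^{1+1/Q}(\log N)^{-1/Q}.
\]
\end{theorem}

For $n_i=3$ and $k_i=1$ the exponent is twice that in \eqref{eq:old}. For $k_i<n_i\le2k_i$ the earlier estimate gives no rate.

In \cite{source,weihs} the generalization error is bounded through the squared uniform approximation error. By the theorem above, this route cannot give less than $\lambda^{2+2/Q}(\log\no)^{-2/Q}$ for networks of size polynomial in the number $\no$ of outer samples. Our main result is that the true error is smaller and has a phase transition.

\begin{theorem}[Informal generalization result]
Suppose that the inputs are independent and sampled hierarchically, with $\no$ outer samples and polynomially many input tuples in total. For fixed $\lambda$, the minimax squared Sobolev error has order $(\log\no)^{-2/Q_{\max}}$. If all $Q_i=Q$ and all Lipschitz constants equal one, then, uniformly in $\lambda\le\log\no$, it has order
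\begin{equation}\label{eq:tri}
\Gamma_Q(\lambda)\,(\log\no)^{-2/Q},\qquad
\Gamma_Q(\lambda):=
\begin{cases}
\lambda^{2/Q},&Q<2,\\
\lambda\,(\log\log(16\lambda))^2,&Q=2,\\
\lambda,&Q>2.
\end{cases}
\end{equation}
Empirical risk minimization over a class of ReLU neural operators attains these rates.
\end{theorem}

The critical case includes Lipschitz functions on a square with the uniform norm. To see why there is a transition, divide the inputs into blocks of size $b$. The sample resolves each input of a block only to accuracy $(b/\log\no)^{1/Q}$. Unresolved functions of different blocks are orthogonal, so their total variance is $(\lambda/b)(b/\log\no)^{2/Q}$. This is largest at $b=\lambda$ if $Q<2$, and at $b=1$ if $Q>2$. If $Q=2$, all $\log\lambda$ dyadic block sizes contribute equally, which suggests a factor $\lambda\log\lambda$. That guess is wrong, because one distribution on a Sobolev ball cannot have full entropy at all these scales together. Propositions \ref{prop:code} and \ref{prop:tree} quantify this from both sides.

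The proof also prescribes an architecture. Each input receives branch networks at several resolutions, and a product of branches is kept only if its total resolution is within a budget of order $\log\no$. With decaying Lipschitz constants this design improves the exponent itself. For constants $i^{-a}$, $1<a<1/Q$, and many inputs, the squared uniform error is $(\log N)^{-2a+2}$, whereas the generalization error is $(\log\no)^{-2a}$.

\subsection*{Related Work}

The tensor-product architecture is that of MIONet \cite{mionet}. Rates of the type \eqref{eq:old} were proved for functionals in \cite{mhaskar,song}, for one input in \cite{scaling}, for two inputs in \cite{weihs}, and in general in \cite{source}, whose setting we adopt. Exponential lower bounds on model size appear in \cite{ls,lanthaler,weihs}. Liu and Shen \cite{liushen} relate network size to the complexity of compact sets, with matching bounds for maps having fixed finite-dimensional factors. For a single input, a pure power of the logarithm is the rate suggested by the width bounds in \cite{mhaskar}, and Meister \cite{meister} proved such rates for scalar functional regression under entropy conditions. The removal of iterated logarithms at fixed $\lambda$ is therefore the expected part of our results. The main contribution is the dependence on $\lambda$ and on the Lipschitz constants.

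Minimax learning of Lipschitz operators between Hilbert spaces was studied by Adcock, Maier and Parhi \cite{amp}; see \cite{bk} for log-concave measures in finite dimension. Closest to our statistical result is the work of Y.~Liu \cite{yiliu}. It gives sharp rates for one Hilbert-valued input with independent scalar coordinates of known law, such as Gaussian or uniform, and shows that random samples can beat the quantization rate. It uses a weighted Hermite truncation with reduced weights for distant coordinates, and our index set follows the same principle. In our problem each coordinate is itself a function with an arbitrary unknown law, and the operator is only separately Lipschitz. The transition at $Q=2$ comes from the internal entropy of the coordinates and has no counterpart in \cite{yiliu}.

Several tools are classical. The expansion combines the Efron--Stein decomposition \cite{es} with sparse tensor truncation \cite{bg} and low-degree learning \cite{lmn}. Austin \cite{austin} proved related approximation results for functions that are Lipschitz for a sum of metrics. We add tail bounds by truncation, as in the weak-type lemma of \cite{sw}. The critical upper bound uses tree encoding \cite{cddd} and a square-function estimate of Dorronsoro type \cite{dorronsoro}; its gain over a sum of single-scale bounds is analogous to Talagrand's ellipsoid theorem \cite{talagrand}. The critical lower bound uses Moser's logarithmic profile \cite{moser}. The passage from VC dimension to approximation lower bounds follows \cite{yarotsky}.

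\section{Preliminaries}

\subsection{Notations}

\textbf{1}. We write $x_+=\max\{x,0\}$. A ReLU network is a layered feedforward network with this activation. Its parameters are the weights and biases that its sparsity pattern allows to be nonzero.

\textbf{2}. Let $\Omega_i=[-1,1]^{d_i}$ for $1\le i\le\lambda+1$, and $\|f\|_{W^{n,\infty}}=\max_{|\alpha|\le n}\|\partial^\alpha f\|_{L^\infty}$.

\textbf{3}. Fix $U>0$ and an upper bound $\bar d$ for all the integers $d_i,n_i\ge1$. \emph{The constants $c,C,N_0,S_0>0$, and those implicit in $\asymp$, depend only on $\bar d$ and $U$}, unless stated otherwise. Their values may change between occurrences.

\subsection{Problem Setting and Assumptions}

Let $\ell\in\{0,1\}$ and let $0\le k_i<n_i$ be integers. Define
\[
\X_i=\{f:\|f\|_{W^{n_i,\infty}(\Omega_i)}\le U\},\qquad \|f\|_i=\|f\|_{W^{k_i,\infty}(\Omega_i)},\qquad \mathbf X=\prod_{i=1}^\lambda\X_i .
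\]
Each $\X_i$ is compact for $\|\cdot\|_i$. Given $L_1,\dots,L_\lambda>0$, we equip $\mathbf X$ with the metric
\[
\rho(\bff,\bff')=\sum_{i=1}^\lambda L_i\|f_i-f_i'\|_i .
\]
For $R>0$, let $\mathfrak G$ be the class of operators on $\mathbf X$ that satisfy the following assumptions.

\begin{assumption}\label{as:lip}
$\|\G(\bff)-\G(\bff')\|_{W^{\ell,\infty}(\Omega_{\lambda+1})}\le\rho(\bff,\bff')$ for all $\bff,\bff'\in\mathbf X$. Equivalently, $\G$ is $L_i$-Lipschitz in its $i$-th argument.
\end{assumption}

\begin{assumption}\label{as:out}
$\|\G(\bff)\|_{W^{\ell+1,\infty}(\Omega_{\lambda+1})}\le R$ for all $\bff\in\mathbf X$.
\end{assumption}

The hypotheses of \cite{source} are global and contain growth parameters $\alpha_i,\beta_i$, which are set to zero in \eqref{eq:old}. For any $\alpha_i$ and any $\beta_i\le n_i$, they imply ours, with Lipschitz constants $L_i(1+U)^{\alpha_i(\lambda-1)}$ and with $R$ a multiple of $(1+U)^\lambda$. Thus our upper bounds cover every operator to which \eqref{eq:old} applies.

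Our lower bounds use the following construction. A real function on a subset of $\mathbf X$ that is $1$-Lipschitz for $\rho$ and bounded by $R$ extends to $\prod_iW^{k_i,\infty}(\Omega_i)$ with both properties \cite{mcshane}. Viewed as an operator whose outputs are constant functions, it belongs to $\mathfrak G$. It also satisfies the hypotheses of \cite{source} with $\alpha_i=\beta_i=0$.

\subsection{Neural network architecture}

As in \cite{source}, $\D_mf$ lists the values of $f$ on the tensor grid with one-dimensional nodes $\cos\frac{(j+1/2)\pi}{m+1}$, $0\le j\le m$. We consider operators
\begin{equation}\label{eq:arch}
\G_\theta(\bff)(z)=\sum_{(s_1,\dots,s_\lambda,p)\in\Sigma}e_{s_1,\dots,s_\lambda,p}\prod_{i=1}^\lambda\mathcal B_{i,s_i}(\D_{m_i}f_i)\,\mathcal T_p(z).
\end{equation}
The branch $\mathcal B_{i,0}\equiv1$ has no parameters. The other branches and the trunks $\mathcal T_p$ are ReLU networks with at least one parameter each. An \emph{architecture} specifies the $m_i$, the sparsity patterns and the finite set $\Sigma$. Its \emph{size} is $|\Sigma|$ plus the number of network parameters.

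\section{Approximation Error}

Define
\[
E(N)=\inf_{\text{architectures of size}\le N}\ \sup_{\G\in\mathfrak G}\ \inf_\theta\ \sup_{\bff\in\mathbf X}\|\G(\bff)-\G_\theta(\bff)\|_{W^{\ell,\infty}}.
\]
This quantity is governed by the best division of an entropy budget $H$ among the inputs:
\[
\fA(H)=\min\Bigl\{\sum_{i=1}^\lambda L_i(1+h_i)^{-1/Q_i}:\ h_i\ge0,\ \sum_{i=1}^\lambda h_i\le H\Bigr\}.
\]

\begin{theorem}[Sobolev approximation error]\label{thm:app}
For all $\lambda$, all $L_i,R>0$ and all $N\ge N_0$,
\[
c\min\{R,\fA(\log N)\}\le E(N)\le C\bigl(\fA(\log N)+RN^{-c}\bigr).
\]
\end{theorem}

\begin{corollary}[Explicit approximation rates]\label{cor:app}
The following hold for large $N$.
\begin{enumerate}
\item[(i)] For fixed $\lambda,L_i,R$, we have $E(N)\asymp(\log N)^{-1/Q_{\max}}$, with constants depending on these data.
\item[(ii)] If $Q_i=Q$, $L_i=1$ and $R=\lambda\le\log N$, then $E(N)\asymp\lambda^{1+1/Q}(\log N)^{-1/Q}$.
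\item[(iii)] Let $Q_i=Q$, $L_i=i^{-a}$, $R=1$ and $\lambda\ge\log N$. If $a>1$ and $a\ne1+1/Q$, then $E(N)\asymp(\log N)^{-\min\{a-1,1/Q\}}$, with constants depending also on $a$.
\end{enumerate}
\end{corollary}

\section{Generalization Error}

\begin{setting}[Hierarchical Sobolev training \cite{source}]\label{set}
Let $\mu_i$ and $\mu_z$ be Borel probability measures on $\X_i$ and $\Omega_{\lambda+1}$, and put $\mu=\bigotimes_i\mu_i$. Draw $n_1^{\rm samp}$ functions from $\mu_1$. For each of them draw $n_2^{\rm samp}$ functions from $\mu_2$, and continue up to $\mu_\lambda$. For each resulting tuple $\bff$, draw $n_z$ locations from $\mu_z$. At each pair $(\bff,z)$ observe
\[
y^{(\gamma)}=\partial^\gamma\G(\bff)(z)+\varepsilon^{(\gamma)},\qquad|\gamma|\le\ell .
\]
All draws and noise variables are independent. The noise is centered, with variance at most $\sigma^2$. We write
\[
\no=n_1^{\rm samp},\qquad\na=\prod_in_i^{\rm samp}.
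\]
An empirical risk minimizer over a class $\mathcal F$ is a measurably chosen $\mathcal H\in\mathcal F$ that minimizes the average over the data of $\sum_{|\gamma|\le\ell}|\partial^\gamma\mathcal H(\bff)(z)-y^{(\gamma)}|^2$.
\end{setting}

The error of an estimator $\widehat\G$ is
\[
\mathcal E(\widehat\G,\G)=\E_{\rm data}\,\E_{\bff\sim\mu,\,z\sim\mu_z}\sum_{|\gamma|\le\ell}\bigl|\partial^\gamma(\widehat\G-\G)(\bff)(z)\bigr|^2 .
\]
For each value $Q$ taken by the $Q_i$, list the Lipschitz constants of the inputs with $Q_i=Q$ as $L_{Q,1}\ge L_{Q,2}\ge\cdots$, followed by zeros. There are at most $\bar d^2$ such values. For $H\ge1$ define
\[
\fR_Q(H)=
\begin{cases}
\displaystyle H^{-2/Q}\Bigl(\sum_{j\le H}L_{Q,j}^Q\Bigr)^{2/Q}+H^{-1}\sum_{j>H}L_{Q,j}^2,&Q<2,\\[3mm]
\displaystyle H^{-1}\sum_jL_{Q,j}^2\bigl(\log\log(16\min\{j,H\})\bigr)^2,&Q=2,\\[3mm]
\displaystyle H^{-2/Q}\sum_jL_{Q,j}^2,&Q>2,
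\end{cases}
\]
and
\[
\fR(H)=\sum_Q\fR_Q(H),\qquad\fT(H)=H^{-1}\sum_Q\sum_{j>H}L_{Q,j}^2\log(j/H).
\]
The term $\fT(H)$ vanishes when $\lambda\le H$.

\begin{theorem}[Sobolev generalization error]\label{thm:gen}
Consider Setting \ref{set}, with arbitrary $\lambda$ and $L_i,R>0$.
\begin{enumerate}
\item[(a)] If $\no\ge N_0$, there is a class $\mathcal F$ of operators \eqref{eq:arch}, independent of the $\mu_i$ and of $\mu_z$, whose empirical risk minimizer satisfies
\[
\sup_{\G\in\mathfrak G}\mathcal E(\widehat\G,\G)\le C\bigl(\fR(\log\no)+\fT(\log\no)+(R^2+\sigma^2)\no^{-c}\bigr).
\]
The class uses at most $C\log\no$ grid points per input. Only the coefficients $e_{s_1,\dots,s_\lambda,p}$ vary, and training is a convex least-squares problem.
\item[(b)] If $\na\ge3$, there are distributions $\mu_1,\dots,\mu_\lambda$ for which every estimator satisfies
\[
\sup_{\G\in\mathfrak G}\mathcal E(\widehat\G,\G)\ge c\min\{R^2,\fR(\log\na)\}.
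\]
This holds even if the distributions are known and there is no noise.
\end{enumerate}
\end{theorem}

Let $\mathcal M=\inf_{\widehat\G}\sup_{\mu_1,\dots,\mu_\lambda,\G}\mathcal E(\widehat\G,\G)$ denote the minimax error.

\begin{corollary}[Explicit minimax rates]\label{cor:gen}
Suppose $\sigma\le1$ and $\na\le\no^A$. The following hold for large $\no$, with constants depending also on $A$.
\begin{enumerate}
\item[(i)] For fixed $\lambda,L_i,R$, we have $\mathcal M\asymp(\log\no)^{-2/Q_{\max}}$, with constants depending on these data.
\item[(ii)] If $Q_i=Q$, $L_i=1$ and $R=\lambda\le\log\no$, then $\mathcal M\asymp\Gamma_Q(\lambda)(\log\no)^{-2/Q}$, with $\Gamma_Q$ as in \eqref{eq:tri}.
\item[(iii)] Let $Q_i=Q$, $L_i=i^{-a}$, $R=1$ and $\lambda\ge\log\no$. If $a>1/2$ and $a\ne1/Q$, then $\mathcal M\asymp(\log\no)^{-2\min\{a,1/Q\}}$, with constants depending also on $a$.
\end{enumerate}
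\end{corollary}

The gain over uniform approximation is due to the independence of the inputs, as the next statement shows.

\begin{corollary}[Dependent inputs]\label{cor:dep}
Suppose instead that $\no\ge N_0$ tuples are drawn independently from an arbitrary joint law $\mu$ on $\mathbf X$, which is also the test law. The minimax error over $\G$ and $\mu$ lies between $c\min\{R,\fA(\log\no)\}^2$ and $C(\fA(\log\no)^2+(R^2+\sigma^2)\no^{-c})$.
\end{corollary}

\begin{remark}\label{rem:gap}
Theorem \ref{thm:gen} does not give matching bounds in two regimes. If $\lambda\gg\log\no$ and the $L_i$ decay slowly, then $\fT$ may exceed $\fR$, by a factor of at most $\log(\lambda/\log\no)$. If $\na$ is superpolynomial in $\no$, the two bounds are evaluated at incomparable arguments. Note also that the distributions in (b) depend on the sample size.
\end{remark}

\section{Proof of Main Results}

Each proof is divided into four steps, whose propositions are proved in the appendices. In statements about one input we omit the index $i$, write $\|\cdot\|$ for its $W^{k,\infty}$-norm, and put $s=n-k$.

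We will change the budget by constant factors. If $1\le H'\le H\le AH'$, then
\begin{equation}\label{eq:scale}
\fA(H')\le C_A\fA(H),\qquad\fR(H')\le C_A\fR(H),\qquad\fT(H')\le C_A\bigl(\fT(H)+\fR(H)\bigr).
\end{equation}
The first bound follows by dividing the $h_i$ by $A$. In the second, the only term that needs an argument occurs for $Q<2$, where
\[
\frac1{H'}\sum_{H'<j\le H}L_{Q,j}^2\le AL_{Q,\lfloor H'\rfloor}^2\le A(2A)^{2/Q}H^{-2/Q}\Bigl(\sum_{j\le H}L_{Q,j}^Q\Bigr)^{2/Q}.
\]
The third follows from $\fT(H')\le A\fT(H)+(\log A)\fR(H')$.

\subsection{Proof of Theorem \ref{thm:app}}

\subsubsection{Step 1}

We begin with the classical entropy bounds.

\begin{proposition}[Nets and packings]\label{prop:net}
For $h\ge1$, there is $\Cb(h)\subset\X$ with $|\Cb(h)|\le e^h$ and $\dist(f,\Cb(h))\le Ch^{-1/Q}$ for all $f\in\X$. There is also a finite set $\mathcal P(h)\subset\X$ of at least $e^{5h}$ points with mutual distances at least $ch^{-1/Q}$.
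\end{proposition}

\subsubsection{Step 2}

We quantize each input at random, in such a way that the probabilities of the outcomes are ReLU networks. Let $\omega$ be uniform on $[0,1)$.

\begin{proposition}[Branch networks]\label{prop:branch}
Let $\Cb_1,\dots,\Cb_T\subset\X$ be finite and nonempty, and let $M=(m+1)^d$. There are measurable maps $q_t:\X\times[0,1)\to\Cb_t$ with
\[
\|f-q_t(f,\omega)\|\le C\bigl(\dist(f,\Cb_t)+M^{-1/Q}\bigr).
\]
Moreover, for each $t\le T$ and $\mathbf g\in\Cb_1\times\dots\times\Cb_t$, there is a ReLU network $\mathcal B_{\mathbf g}$ with at most $C(M\sum_{u\le t}|\Cb_u|)^2$ parameters such that
\[
\mathcal B_{\mathbf g}(\D_mf)=\mathbb P_\omega\{q_u(f,\omega)=g_u\text{ for all }u\le t\},\qquad f\in\X .
\]
\end{proposition}

\subsubsection{Step 3}

The trunks are linear finite elements. At a point belonging to several simplices, derivatives are taken on the first of them in a fixed ordering. Hence $\mu_z$ need not have a density.

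\begin{proposition}[Trunk networks]\label{prop:trunk}
For $P\ge2^{d_{\lambda+1}}$, there are at most $P$ nodes $z_p$ and ReLU networks $\mathcal T_p$, each with at most $C$ parameters, such that $\mathcal Iu=\sum_pu(z_p)\mathcal T_p$ satisfies, for all $z\in\Omega_{\lambda+1}$ and $|\gamma|\le\ell$,
\[
|\partial^\gamma\mathcal Iu(z)|\le\|u\|_{W^{\ell,\infty}},\qquad
|\partial^\gamma(u-\mathcal Iu)(z)|\le CP^{-1/d_{\lambda+1}}\|u\|_{W^{\ell+1,\infty}},\qquad
|\partial^\gamma\mathcal T_p(z)|\le P .
\]
\end{proposition}

\subsubsection{Step 4}

For the lower bound, the separations of the individual inputs must add up.

\begin{proposition}[Packing the product]\label{prop:pack}
For $H\ge1$, there is a finite set $Z\subset\mathbf X$ with $|Z|\ge e^{H/4}$ whose points have mutual $\rho$-distances at least $c\,\fA(H)$.
\end{proposition}

\subsubsection{Proof of Theorem \ref{thm:app}}

\begin{proof}
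\emph{Upper bound.} Let $(h_i)$ attain $\fA(H)$. If $h_i<1$, set $q_i\equiv0$ and use the constant branch. Otherwise apply Proposition \ref{prop:branch} to the single set $\Cb(h_i)$, with $h_i\le M_i\le Ch_i$, and call the resulting map $q_i$. In both cases $\|f_i-q_i\|_i\le C(1+h_i)^{-1/Q_i}$. With independent $\omega_i$, define
\[
\G_\theta(\bff)=\E_\omega\,\mathcal I\G\bigl(q_1(f_1,\omega_1),\dots,q_\lambda(f_\lambda,\omega_\lambda)\bigr).
\]
Expanding the expectation gives the form \eqref{eq:arch}. There are at most $Pe^H$ coefficients $\G(g_1,\dots,g_\lambda)(z_p)$, each bounded by $R$. Proposition \ref{prop:trunk} and the two assumptions give
\begin{equation}\label{eq:unif}
\|\G(\bff)-\G_\theta(\bff)\|_{W^{\ell,\infty}}\le C\fA(H)+CRP^{-1/d_{\lambda+1}}.
\end{equation}
At most $H$ inputs have nonconstant branches. Each has at most $e^H$ branches of size at most $CH^2e^{2H}$. The total size is thus at most $C(Pe^H+H^3e^{3H})$. Take $H=\frac14\log N$ and $P=\sqrt N$, and use \eqref{eq:scale}.

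\emph{Lower bound.} We use \cite[Theorem 8.4]{ab}: a class of binary functions with $N$ real parameters, computed by at most $t$ arithmetic operations and comparisons, has VC dimension at most $4N(t+2)$. For an architecture of size at most $N$, the sign of $\G_\theta(\bff)(0)$ is computed from $\theta$ and the grid values in $CN^2$ operations. These signs therefore have VC dimension at most $CN^3<N^4$.

Take $Z$ from Proposition \ref{prop:pack} with $H=16\log N$, so that $|Z|\ge N^4$. Let $\epsilon$ be the minimum of $R$ and half the separation of $Z$. Every function $Z\to\{-\epsilon,\epsilon\}$ extends to an element of $\mathfrak G$. An architecture with worst-case error below $\epsilon$ would shatter $Z$. Hence $E(N)\ge\epsilon$, and \eqref{eq:scale} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\subsubsection{Step 1}

We need nets at all scales. In the critical case they must be more efficient together than Proposition \ref{prop:net} guarantees: that proposition would give only $CS$ in \eqref{eq:window}.

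\begin{proposition}[Multiscale nets]\label{prop:code}
There are sets $\Cb_t\subset\X$, $t\ge0$, with $\Cb_0=\{0\}$, $\log|\Cb_t|\le2^t$ and $\dist(f,\Cb_t)\le C2^{-t/Q}$ for $f\in\X$. If $Q=2$, they can be chosen so that, for every $f\in\X$ and every set $W$ of $S\ge1$ consecutive nonnegative integers,
\begin{equation}\label{eq:window}
\sum_{t\in W}2^t\dist(f,\Cb_t)^2\le C\log^2(S+1).
\end{equation}
\end{proposition}

\subsubsection{Step 2}

\begin{proposition}[Sparse branch expansion]\label{prop:sparse}
Let $H\ge2$. There are functions $\Psi_1,\dots,\Psi_D:\mathbf X\to[0,1]$ with $D\le e^{CH}$, each a product $\prod_i\mathcal B_{i,s_i}(\D_{m_i}f_i)$ with $(m_i+1)^{d_i}\le CH$, having the following property. For every product measure $\mu$, there is a linear map $g\mapsto\bar g=\sum_ae_a(g)\Psi_a$ on $C(\mathbf X)$ with $|e_a(g)|\le e^{CH}\|g\|_\infty$ such that
\[
\|g-\bar g\|_{L^2(\mu)}^2\le C\bigl(\fR(H)+\fT(H)\bigr)
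\]
whenever $g$ is $1$-Lipschitz for $\rho$.
\end{proposition}

\subsubsection{Step 3}

\begin{proposition}[Least squares]\label{prop:erm}
Let $\Phi_1,\dots,\Phi_D$ be fixed operators with $|\partial^\gamma\Phi_a(\bff)(z)|\le B$ for $|\gamma|\le\ell$, and let $\mathcal F=\{\sum_ae_a\Phi_a:|e_a|\le\kappa\}$. In Setting \ref{set}, and also in the setting of Corollary \ref{cor:dep}, the empirical risk minimizer satisfies
\[
\mathcal E(\widehat\G,\G)\le\min_{\mathcal H\in\mathcal F}\mathcal E(\mathcal H,\G)+C\bigl((\kappa DB)^2+R^2+\sigma^2\bigr)\no^{-1/2}.
\]
\end{proposition}

\subsubsection{Step 4}

The lower bound hides independent signs in patterns that the sample is unlikely to contain.

\begin{proposition}[Unobserved patterns]\label{prop:unseen}
Let the test law $\mu$ have finite support in $\mathbf X$, and let there be $\na$ training tuples. Suppose that finitely many maps $\pi_\beta$ on this support and numbers $w_\beta>0$ satisfy $\mu\{\pi_\beta=v\}\le1/(32\na)$ for all $\beta,v$, and
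\begin{equation}\label{eq:compat}
2\sum_\beta w_\beta\one\{\pi_\beta(\bff)\ne\pi_\beta(\bff')\}\le\rho(\bff,\bff')
\end{equation}
on the support. Then every estimator has $\sup_{\G\in\mathfrak G}\mathcal E(\widehat\G,\G)\ge\frac1{16}\min\{R^2,\sum_\beta w_\beta^2\}$.
\end{proposition}

The counterpart of \eqref{eq:window} is a tree inside the Sobolev ball.

\begin{proposition}[A critical tree]\label{prop:tree}
Let $Q=2$, let $S\ge S_0$ be an integer, and let $h_u=2^{S(u-1)}h_1$ for $1\le u\le S$, where $h_1\ge S$. There are finite sets $A_u$ with $|A_u|\ge e^{5h_u}$ and a map $F:A_1\times\dots\times A_S\to\X$ such that
\[
\|F(a)-F(a')\|\ge\frac{c\log S}{\sqrt{Sh_u}}
\]
whenever $u$ is the first index with $a_u\ne a_u'$.
\end{proposition}

\subsubsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}[Proof of (a)]
Take $H=c_0\log\no$ and $P=\no^{1/32}$. Let $\mathcal F$ consist of the combinations of the products $\Psi_a\mathcal T_p$ with coefficients bounded by $\kappa=e^{CH}R$. Put $g_p(\bff)=\G(\bff)(z_p)$ and
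\[
\G^*=\sum_p\bar g_p\,\mathcal T_p\in\mathcal F .
\]
Fix $z$ and $|\gamma|\le\ell$. By Proposition \ref{prop:trunk} and Assumption \ref{as:lip}, the function $g(\bff)=\partial^\gamma\mathcal I\G(\bff)(z)$ is $1$-Lipschitz for $\rho$. By linearity, $\partial^\gamma\G^*(\cdot)(z)=\bar g$. Apply Proposition \ref{prop:sparse}, integrate in $z$ and add the interpolation error. This gives
\[
\mathcal E(\G^*,\G)\le C\bigl(\fR(H)+\fT(H)+R^2P^{-2/d_{\lambda+1}}\bigr).
\]
There are at most $Pe^{CH}$ products $\Psi_a\mathcal T_p$, and we may take $B=P$ in Proposition \ref{prop:erm}. For small $c_0$, the quantity $\kappa DB$ there is at most $R\no^{1/8}$. That proposition and \eqref{eq:scale} prove (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $H=\log\na$, so that $e^{5H}\ge32\na$. Since there are boundedly many values of $Q$, it suffices to treat each $\fR_Q$, and for $Q<2$ each of its two terms. Fix $Q$, index its inputs by their rank $j$, and write $L_j=L_{Q,j}$. Unused inputs are set to zero. We apply Proposition \ref{prop:unseen} and write $V=\sum_\beta w_\beta^2$.

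\emph{Blocks.} Take disjoint sets $I_\beta$ of inputs and numbers $h_j\ge1$ with $\sum_{j\in I_\beta}h_j\ge H$. Let $\mu_j$ be uniform on the packing $\mathcal P(h_j)$ of the $j$-th input. Then
\[
\pi_\beta(\bff)=(f_j)_{j\in I_\beta},\qquad w_\beta=c\min_{j\in I_\beta}L_jh_j^{-1/Q}
\]
satisfy the hypotheses of the proposition. Singletons with $h_j=H$ give, for every $Q$,
\begin{equation}\label{eq:single}
V\ge cH^{-2/Q}\sum_jL_j^2 .
\end{equation}
This settles $Q>2$.

\emph{The case $Q<2$.} Let $Y=\sum_{j\le H}L_j^Q$ and $h_j=2HL_j^Q/Y$ for $j\le H$. The indices with $h_j\ge1$ have $\sum h_j\ge H$, so they form an admissible block. It gives $V\ge c(Y/H)^{2/Q}$. For the second term, use all complete blocks of $b=\lceil H\rceil$ consecutive inputs, with $h_j=1$. Then
\[
V\ge c\sum_{m\ge1}L_{mb}^2\ge\frac cb\sum_{j\ge b}L_j^2\ge\frac c{2H}\sum_{j>H}L_j^2 .
\]

\emph{The case $Q=2$.} For $m\ge1$ put
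\[
J_m=\{j:2^{m-1}<j\le2^m\},\qquad S_m=\bigl\lfloor(\log_2\min\{2^{m-1},\sqrt H\})^{1/2}\bigr\rfloor .
\]
We use all groups $J_m$ with $L_{2^m}>0$ and $S_m\ge S_0$, where we may assume $S_0\ge2$. In such a group write $S=S_m$, and set $b_u=2^{S(S-u)}$ and $h_u=H/b_u$ for $1\le u\le S$. Then $b_u$ divides $|J_m|$, and $h_1\ge\sqrt H\ge S$.

For $j\in J_m$, let $f_j=F_j(a_{j,1},\dots,a_{j,S})$, where $F_j$ is given by Proposition \ref{prop:tree} and all letters $a_{j,u}$ are independent and uniform. The map $F_j$ is injective, so $f_j$ determines its letters. For each $u$, partition $J_m$ into blocks of size $b_u$. To each block $I$ attach the pattern $(a_{j,u})_{j\in I}$ and the weight
\[
w_u=c_1L_{2^m}\frac{\log S}{\sqrt{Sh_u}} .
\]
Each pattern is uniform on at least $e^{5h_ub_u}=e^{5H}$ values. Suppose that one input changes, and that its first changed letter has index $u$. At most one pattern changes at each stage $u'\ge u$, and none at earlier stages. The changed weights sum to at most $2w_u$. Changing the inputs one at a time, we obtain \eqref{eq:compat} from Proposition \ref{prop:tree} if $c_1$ is small. The contribution of $J_m$ to $V$ is
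\[
\sum_{u=1}^S\frac{2^{m-1}}{b_u}w_u^2=\frac{c_1^2\,2^{m-1}L_{2^m}^2\log^2S_m}{H}.
\]
Up to a constant, this dominates the terms of $\fR_2(H)$ with $2^m\le j<2^{m+1}$. The remaining nonzero terms have $\min\{j,H\}\le C$ and are covered by \eqref{eq:single}. The better of the two constructions proves (b).
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:app}]
For (i), use $h_i=H/\lambda$ for the upper bound and $h_i\le H$ for the lower bound. Now suppose that all $Q_i=Q$ and that the $L_i$ are nonincreasing. With $p=Q/(Q+1)$, we claim that
\[
\fA(H)\asymp H^{-1/Q}\Bigl(\sum_{i\le H}L_i^p\Bigr)^{1/p}+\sum_{i>H}L_i .
\]
For the upper bound, take $h_i$ proportional to $L_i^p$ for $i\le H$, and zero otherwise. Conversely, H\"older's inequality and $\sum_{i\le H}(1+h_i)\le2H$ give $\sum_{i\le H}L_i^p\le\fA(H)^p(2H)^{1-p}$. Also, at most $H$ of the $h_i$ exceed one, which gives the second term. Substitution into Theorem \ref{thm:app} proves (ii) and (iii).
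\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
Let $H=\log\no$. By \eqref{eq:scale}, $\fR(H)\le C_A\fR(\log\na)$. In (i) and (ii), $\fT(H)=0$ for large $\no$, and $\fR(H)$ has the stated order by its definition. In (iii), summing the powers gives $\fR(H)\asymp H^{-2\min\{a,1/Q\}}$ and $\fT(H)\le CH^{-2a}$. In all cases $\fR(H)\le CR^2$, and the remainder $(R^2+\sigma^2)\no^{-c}$ is at most $C\fR(H)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
Apply Proposition \ref{prop:erm} to the products of branches and trunks in \eqref{eq:unif}, with $H=\frac1{16}\log\no$, $P=\no^{1/32}$ and $\kappa=R$. For the lower bound, take $\mu$ uniform on the set $Z$ of Proposition \ref{prop:pack} with $H=20\log\no$. Apply Proposition \ref{prop:unseen} with the identity as the only pattern and $w=c\,\fA(H)$. In both cases conclude with \eqref{eq:scale}.
\end{proof}

\section{Conclusion}

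The complexity of an input is $d_i/(n_i-k_i)$, and Chebyshev samples suffice to attain it. The hardest input determines the rate when the number of inputs is fixed. With many inputs, uniform approximation must divide one entropy budget among them, and their errors add. Learning from independent inputs can combine many divisions of the budget, which leads to the three regimes in \eqref{eq:tri}.

We have not determined the exact order in the regimes of Remark \ref{rem:gap}. Also, our branch networks are constructed in advance from the Lipschitz constants. It would be useful to know whether gradient training of the branches finds a comparable sparse structure.

\appendix

\section{Proofs for Approximation Error}

In both appendices, $\phi\in C_c^\infty((-1,1)^d)$ is a fixed function with $\partial_1^k\phi(0)=\|\partial_1^k\phi\|_\infty=1$. It is obtained by translating and normalizing any nonzero smooth function supported in $(-\frac12,\frac12)^d$.

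\subsection{Proof of Proposition \ref{prop:net}}

By \cite{kt}, a ball of $W^{s,\infty}(\Omega)$ has uniform $\epsilon$-nets of logarithmic cardinality at most $C\epsilon^{-d/s}$. Apply this to each $\partial^\alpha f$ with $|\alpha|\le k$, and choose one member of $\X$ from every nonempty cell of the product cover. Taking $\epsilon=Ch^{-1/Q}$ gives $\Cb(h)$.

For the packing, divide $\Omega$ into $r^d$ equal cubes with centers $x_I$, where $r=\lceil(8h)^{1/d}\rceil$. The sums of the functions $cr^{-n}\phi(r(x-x_I))$ over arbitrary sets of cubes belong to $\X$. There are $2^{r^d}\ge e^{5h}$ of them, with mutual distances at least $cr^{-s}$. \qed

\subsection{Proof of Proposition \ref{prop:branch}}

Put $\eta=M^{-1/Q}$. The following lemma avoids the loss of $2k$ derivatives by interpolating locally on the Chebyshev grid.

\begin{lemma}\label{lem:semi}
There is a seminorm $|\cdot|_*$ on $\mathbb R^M$ such that, for $f,g\in\X$,
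\[
|\D_m(f-g)|_*\le\|f-g\|+C\eta,\qquad\|f-g\|\le C\bigl(|\D_m(f-g)|_*+\eta\bigr).
\]
It is a maximum of at most $CM$ absolute values of linear forms, each involving at most $C$ coordinates.
\end{lemma}

\begin{proof}
Let $r=\lfloor(m+1)/(\pi n)\rfloor$. If $r=0$, then $\eta\ge c$ and the zero seminorm works. Otherwise divide $[-1,1]$ into $r$ equal intervals, and each interval into $2n$ equal pieces. Every piece has length $1/(rn)\ge\pi/(m+1)$, so it contains a Chebyshev node. Choose a node in every second piece. Each interval now has $n$ nodes with mutual distances at least $1/(rn)$.

On each of the $r^d$ product cubes $I$, let $p_I$ be the tensor Lagrange interpolant of $u=f-g$ at these nodes. After rescaling $I$ to unit size, the Lagrange basis and its derivatives are bounded by $C$. The interpolant reproduces polynomials of degree less than $n$, so Taylor's theorem gives
\[
\|u-p_I\|_{W^{k,\infty}(I)}\le Cr^{-s}\le C\eta .
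\]
Define $|\D_mu|_*$ as the maximum of $|\partial^\alpha p_I(y)|$ over all $I$, all $|\alpha|\le k$ and all chosen nodes $y$ of $I$. The first inequality follows. The polynomial $\partial^\alpha p_I$ equals its own interpolant, so $\|\partial^\alpha p_I\|_{L^\infty(I)}\le C|\D_mu|_*$. This gives the second.
\end{proof}

Order each $\Cb_t$ by a relation $\prec$. For $g\in\Cb_t$ put
\[
v_{t,g}(x)=\eta^{-1}\Bigl(|x-\D_mg|_*-\min_{g'\in\Cb_t}|x-\D_mg'|_*\Bigr)\ge0 .
\]
Let $q_t(f,\omega)$ be the first $g$ with $v_{t,g}(\D_mf)\le\omega$. It exists and minimizes $|\D_m(f-g)|_*$ up to $\eta$, so Lemma \ref{lem:semi} gives the distance bound. The event $q_t=g$ is the interval $v_{t,g}\le\omega<\min_{g'\prec g}v_{t,g'}$, with $\min\emptyset=\infty$. The required probability is therefore
\[
\mathcal B_{\mathbf g}=\Bigl(\min\bigl\{1,\ \min_{u\le t}\min_{g'\prec g_u}v_{u,g'}\bigr\}-\max_{u\le t}v_{u,g_u}\Bigr)_+ .
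\]
This expression uses $K\le CM\sum_{u\le t}|\Cb_u|$ binary minima, binary maxima and affine operations of bounded arity. Each is realized exactly by boundedly many ReLU units. Carrying values through the layers by $x=x_+-(-x)_+$ gives a network with at most $CK^2$ parameters. \qed

\subsection{Proof of Proposition \ref{prop:trunk}}

Write $d=d_{\lambda+1}$ and $r=\lfloor P^{1/d}\rfloor-1$. Take the uniform grid of mesh $2/r$ with its Kuhn triangulation, which divides each cube according to the ordering of the coordinates. Linear finite elements are ReLU networks \cite{he}. Here the nodal basis is explicitly
\[
\mathcal T_p(z)=\bigl(1+\min\{0,y_1,\dots,y_d\}-\max\{0,y_1,\dots,y_d\}\bigr)_+,\qquad y=r(z-z_p)/2 .
\]
On a simplex, $\mathcal Iu$ is a convex combination of vertex values. Each of its partial derivatives is a difference quotient of $u$ along an edge parallel to the corresponding axis. The three bounds follow. \qed

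\subsection{Proof of Proposition \ref{prop:pack}}

For $\tau>0$ set
\[
h_i=\max\{1,(L_i/\tau)^{Q_i/(Q_i+1)}\},\qquad x_i=L_ih_i^{-1/Q_i}/\tau .
\]
If $L_i\ge\tau$, then $x_i=h_i$. Otherwise $x_i<1=h_i$. Thus $h_i-1\le x_i\le h_i$. By continuity we may choose $\tau$ with $\sum_ix_i=H$. The vector $(h_i-1)$ is then admissible in the definition of $\fA(H)$, so $\tau H\ge\fA(H)$.

Let $\bff$ be uniform on the product of the packings $\mathcal P(h_i)$, and fix $\bff'$ in this product. Put $\chi(\bff,\bff')=\sum_ix_i\one\{f_i=f_i'\}$. Since $|\mathcal P(h_i)|\ge4e^{h_i}$ and $e^{x_i}-1\le x_ie^{h_i}$,
\[
\E e^{\chi(\bff,\bff')}\le\prod_i(1+x_i/4)\le e^{H/4}.
\]
Hence $\mathbb P\{\chi(\bff,\bff')\ge H/2\}\le e^{-H/4}$. A maximal subset $Z$ whose distinct points satisfy $\chi<H/2$ therefore has at least $e^{H/4}$ elements. For two of its points,
\[
\rho(\bff,\bff')\ge c\tau\sum_ix_i\one\{f_i\ne f_i'\}\ge c\tau H/2\ge c\,\fA(H)/2 .
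\]
This proves the proposition. \qed

\section{Proofs for Generalization Error}

\subsection{Proof of Proposition \ref{prop:code}}

For $Q\ne2$ take $\Cb_t=\Cb(2^t)$, $t\ge1$. Suppose now that $d=2s$. For $f\in\X$, the vector $F=(\partial^\alpha f)_{|\alpha|\le k}$ is bounded by $U$ in $W^{s,\infty}$.

\medskip\noindent\textbf{A square-function estimate.}
Let $\Pi_j$ be the $L^2$-projection onto piecewise polynomials of degree at most $s$ on the $2^{jd}$ dyadic cubes of level $j$. Taylor's theorem gives $\|F-\Pi_jF\|_\infty\le C2^{-js}$. Moreover,
\begin{equation}\label{eq:lp}
\sum_{j\ge0}2^{2js}\|F-\Pi_jF\|_{L^2}^2\le C .
\end{equation}
To see this, extend $F$ boundedly to $H^s(\mathbb R^d)$ and split it at frequency $2^j$. The Bramble--Hilbert estimate of order $s+1$, applied to the low-frequency part, gives
\[
\|F-\Pi_jF\|_{L^2}^2\le C\int\min\{1,|2^{-j}\xi|^{2s+2}\}\,|\widehat F(\xi)|^2\,d\xi .
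\]
Now use $\sum_j2^{2js}\min\{1,|2^{-j}\xi|^{2s+2}\}\le C|\xi|^{2s}$.

For a cube $I$ of level $j$ define
\[
a_I=\|\Pi_{j+1}F-\Pi_jF\|_{L^\infty(I)},\qquad E_I=\sum_{u\ge0}\max\{a_J:J\subset I\text{ has level }j+u\}.
\]
Then $a_I\le E_I\le C2^{-js}$ and $\|F-\Pi_jF\|_{L^\infty(I)}\le E_I$. Equivalence of norms on polynomials gives $a_I^2\le C2^{jd}\|\Pi_{j+1}F-\Pi_jF\|_{L^2(I)}^2$. Since $d=2s$, \eqref{eq:lp} implies $\sum_Ia_I^2\le C$.

Let $I$ range over the cubes of any $S'$ levels. For fixed $u$, the sum over $I$ of the squared maxima in the definition of $E_I$ is at most $\sum_Ja_J^2\le C$. It is also at most $CS'2^{-2us}$, by the pointwise bound on $a_J$. Minkowski's inequality yields
\begin{equation}\label{eq:sq}
\Bigl(\sum_{I\text{ in }S'\text{ levels}}E_I^2\Bigr)^{1/2}\le C\sum_{u\ge0}\min\{1,\sqrt{S'}\,2^{-us}\}\le C\log(S'+1).
\end{equation}

\medskip\noindent\textbf{Encoding.}
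Fix $\delta=2^{-r}$ with $r\ge0$ an integer. For $I$ of level $j$, expand $\Pi_jF|_I$ in monomials rescaled to $I$, divide the coefficients by $\delta$, and round them to an integer vector $z_I$. If $I'$ is a child of $I$, then $z_{I'}$ differs by at most $C(1+a_I/\delta)$ from an integer vector computed from $z_I$ by restriction and rounding.

Write $r$ and $z_\Omega$ in signed unary notation, using at most $C/\delta$ bits. Then traverse the dyadic tree from the root. At each visited cube, write one bit saying whether $E_I>\delta$. If so, write the above differences for all its children, using at most $CE_I/\delta$ bits, and visit the children. The traversal is finite. The resulting string determines a piecewise polynomial within $C\delta$ of $F$ in $L^\infty$. Its length is at most
\[
b(\delta):=\frac C\delta\Bigl(1+\sum_{I:E_I>\delta}E_I\Bigr)\le C'\delta^{-2},
\]
where the last inequality uses $E_I\le C2^{-js}$ and $d=2s$.

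For each valid string, choose $g\in\X$ whose vector of derivatives is closest in $L^\infty$ to the decoded function. Let $\Cb_t$ consist of $0$ and the functions chosen for strings of length less than $2^t$. Then $|\Cb_t|\le2^{2^t}$ and $\Cb_0=\{0\}$. With $\epsilon_t=\dist(f,\Cb_t)$ and a constant $C_1\ge U$,
\begin{equation}\label{eq:imp}
b(\delta)<2^t\quad\Longrightarrow\quad\epsilon_t\le C_1\delta .
\end{equation}
Together with $\epsilon_t\le U$, this gives $\epsilon_t\le C2^{-t/2}$.

\medskip\noindent\textbf{Summation.}
Put $\delta_-=2^{-\max W/2}$ and $\delta_+=C2^{-\min W/2}$, with $C$ such that $\epsilon_t\le C_1\delta_+$ on $W$. In the next two displays, $\delta$ ranges over the dyadic numbers at most one in $[\delta_-,\delta_+]$. Considering the largest dyadic number below $\epsilon_t/C_1$ shows that
\[
\epsilon_t^2\le C\delta_-^2+C\sum_\delta\delta^2\one\{\epsilon_t>C_1\delta\},\qquad t\in W .
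\]
By \eqref{eq:imp}, the indicator vanishes unless $2^t\le b(\delta)$. Thus
\[
\sum_{t\in W}2^t\epsilon_t^2\le C+C\sum_\delta\delta^2b(\delta)\le C+C\sum_{I:E_I>\delta_-}E_I\min\{E_I,\delta_+\}.
\]
The levels with $2^{-js}>\delta_+$ contribute at most $C\delta_+\sum_{2^{js}<1/\delta_+}2^{js}\le C$. The other contributing levels satisfy $c\delta_-<2^{-js}\le\delta_+$, so there are at most $CS$ of them. Now \eqref{eq:sq} proves \eqref{eq:window}. \qed

\subsection{Proof of Proposition \ref{prop:sparse}}

Let $T=\lfloor\log_2H\rfloor$. For each input choose $H\le M_i\le CH$, and apply Proposition \ref{prop:branch} to the sets $\Cb_{i,1},\dots,\Cb_{i,T}$ of Proposition \ref{prop:code}. Call the resulting maps $q_{i,t}$, and set $q_{i,0}=0$.

\medskip\noindent\textbf{The functions $\Psi_a$.}
Let $K\le\bar d^2$ be the number of distinct $Q_i$. If input $i$ has rank $j$ among the inputs of its complexity, put $b_i=(\log(j/H))_+$. Define
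\[
\operatorname{cost}(\bt)=\sum_{i:t_i>0}(2^{t_i}+b_i),\qquad\Lambda=\{\bt\in\{0,\dots,T\}^\lambda:\operatorname{cost}(\bt)\le4KH\}.
\]
The $\Psi_a$ are the products $\prod_{i:t_i>0}\mathcal B_{i,\mathbf g_i}(\D_{m_i}f_i)$ with $\bt\in\Lambda$ and $\mathbf g_i\in\Cb_{i,1}\times\dots\times\Cb_{i,t_i}$. Their number is at most
\[
\sum_{\bt\in\Lambda}e^{2\operatorname{cost}(\bt)}\le e^{16KH}\sum_{\bt}e^{-2\operatorname{cost}(\bt)}\le e^{16KH}\prod_i(1+e^{-2b_i})\le e^{18KH}.
\]
Here we used $\sum_{t\ge1}\exp(-2^{t+1})\le1$ and $\sum_{j\ge1}\min\{1,H^2/j^2\}\le2H$.

\medskip\noindent\textbf{The linear map.}
Consider independent pairs $(f_i,\omega_i)$, where $f_i\sim\mu_i$ and $\omega_i$ is independent and uniform. For $0\le t\le T$, let $\E_{i,t}$ be conditional expectation given $q_{i,1},\dots,q_{i,t}$, acting on the $i$-th pair only. Put $\E_{i,-1}=0$ and $\E_{i,T+1}=\mathrm{Id}$. By independence, the operators
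\[
\Delta_{\bt}=\prod_i(\E_{i,t_i}-\E_{i,t_i-1}),\qquad\bt\in\{0,\dots,T+1\}^\lambda,
\]
are mutually orthogonal projections whose sum is the identity. Define
\[
\bar g(\bff)=\E_\omega\sum_{\bt\in\Lambda}\Delta_{\bt}g .
\]
For $\bt\in\Lambda$, the function $\Delta_{\bt}g$ depends only on the labels $q_{i,u}$ with $u\le t_i$; we give it the value zero on labels of probability zero. It is bounded by $2^{2KH}\|g\|_\infty$, because $\bt$ has at most $2KH$ nonzero entries. Averaging over the independent $\omega_i$ turns the indicator of a choice of labels into one of the $\Psi_a$. Hence $\bar g$ has the required form and coefficient bound.

Define a finite measure on multi-indices by $\nu(\{\bt\})=\|\Delta_{\bt}g\|_{L^2}^2$. Jensen's inequality gives $\|g-\bar g\|_{L^2(\mu)}^2\le\nu(\Lambda^c)$.

\medskip\noindent\textbf{The truncation error.}
Let $g$ be $1$-Lipschitz. Replacing $f_i$ by $q_{i,t}$ in $g$ gives a function in the range of $\E_{i,t}$. Consequently, for $0\le t\le T$,
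\begin{equation}\label{eq:marg}
\nu\{t_i>t\}=\|g-\E_{i,t}g\|_{L^2}^2\le CL_i^2r_{i,t},
\end{equation}
where
\[
r_{i,t}:=\E\dist(f_i,\Cb_{i,t})^2+H^{-2/Q_i}\le C2^{-2t/Q_i}.
\]
Taking $t=T$, we obtain
\[
\nu\{\text{some }t_i=T+1\}\le C\sum_iL_i^2H^{-2/Q_i}\le C\fR(H).
\]
For $Q<2$, the last step uses $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^Q}$ and $H^{-2/Q}\le H^{-1}$. Taking $t=0$ and applying Markov's inequality gives
\[
\nu\Bigl\{\sum_{i:t_i>0}b_i>H\Bigr\}\le\frac CH\sum_ib_iL_i^2=C\fT(H).
\]
Put $X_i=2^{t_i}\one\{1\le t_i\le T\}$. If $\bt\notin\Lambda$ and neither of the preceding events occurs, then $\sum_{i:Q_i=Q}X_i>3H$ for some $Q$.

Fix $Q$ and index its inputs by their rank $j$. For any thresholds $a_j\ge0$ with $\sum_ja_j\le2H$, the event $\sum_jX_j>3H$ implies $\sum_jX_j\one\{X_j>a_j\}>H$. By Markov's inequality and \eqref{eq:marg}, its measure is at most
\begin{equation}\label{eq:key}
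\frac CH\sum_jL_j^2\sum_{\substack{1\le t\le T\\2^t>a_j}}2^tr_{j,t-1}.
\end{equation}
It remains to choose the thresholds.

If $Q>2$, take $a_j=0$. The inner sum is at most $CH^{1-2/Q}$.

If $Q<2$, let $Y=\sum_{j\le H}L_j^Q$. For $j\le H$ take $a_j=HL_j^Q/Y$. The inner sum is at most $Ca_j^{1-2/Q}$, so these indices contribute at most $CH^{-2/Q}Y^{2/Q}$. For $j>H$ take $a_j=0$, in which case the inner sum is at most $C$.

If $Q=2$, take $a_j=H/j^2$. The inner sum runs over at most $1+2\log_2\min\{j,H\}$ consecutive values of $t$. By \eqref{eq:window} and $\sum_{t\le T}2^t/H\le2$, it is at most $C(\log\log(16\min\{j,H\}))^2$.

In each case \eqref{eq:key} is at most $C\fR_Q(H)$. \qed

\subsection{Proof of Proposition \ref{prop:erm}}

Up to terms independent of $e$, the empirical loss is $e^\top\widehat Ae-2\widehat b^\top e$. The population error is $e^\top Ae-2b^\top e$ in the same sense, where $A=\E\widehat A$ and $b=\E\widehat b$. Group the observations by their outer sample. Each entry of $\widehat A$ and $\widehat b$ is then an average of $\no$ independent group averages. By Jensen's inequality, these have second moments at most $CB^4$ and $CB^2(R^2+\sigma^2)$, respectively. Therefore
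\[
\E\sup_{|e|_\infty\le\kappa}\bigl|e^\top(\widehat A-A)e-2(\widehat b-b)^\top e\bigr|\le C\bigl(\kappa^2D^2B^2+\kappa DB(R+\sigma)\bigr)\no^{-1/2}.
\]
The excess error of an empirical minimizer is at most twice the supremum. \qed

\subsection{Proof of Proposition \ref{prop:unseen}}

After decreasing all weights by a common factor, we may assume $V:=\sum_\beta w_\beta^2\le R^2$. Let $\xi_{\beta,v}$ be independent uniform signs, and put
\[
g(\bff)=\sum_\beta w_\beta\,\xi_{\beta,\pi_\beta(\bff)} .
\]
Let $[\,\cdot\,]$ denote clipping to $[-\sqrt V,\sqrt V]$. By \eqref{eq:compat}, $[g]$ is $1$-Lipschitz on the support of $\mu$, so it extends to an element of $\mathfrak G$. We bound the error averaged over the signs, keeping only the term $\gamma=0$.

Call $(\beta,v)$ observed if $\pi_\beta$ takes the value $v$ on a training tuple. The data depend on the signs only through observed pairs. For the test tuple $\bff$, each pair $(\beta,\pi_\beta(\bff))$ is observed with probability at most $1/32$. Obtain $g'$ from $g(\bff)$ by replacing the observed signs with fresh ones. Then
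\[
\E(g(\bff)-g')^2\le2V/32=V/16 .
\]
Conditionally on the data and the test point, $g'$ is a sum of independent signs with weights $w_\beta$. It is symmetric, with second moment $V$ and fourth moment at most $3V^2$. Since $\min\{y,V\}\ge y-y^2/(4V)$, any prediction $\widehat g$ satisfies
\[
\E([g']-\widehat g)^2\ge\E\min\{(g')^2,V\}\ge V/4 .
\]
Clipping is a contraction, so $\|[g(\bff)]-\widehat g\|_{L^2}\ge\sqrt V/2-\sqrt V/4$. \qed

\subsection{Proof of Proposition \ref{prop:tree}}

Here $d=2s$. We write $|\nabla^nF|$ for the Euclidean norm of the derivatives of order $n$.

\medskip\noindent\textbf{The profile.}
Let $v=\lceil d^{-1}\log_2(S\log S)\rceil$, so that $v\asymp\log S$ and $2^{vd}\asymp S\log S$. Define
\[
\Phi(x)=2^{-vs}\sum_{j=1}^v2^{-jk}\phi(2^jx),\qquad\zeta=v2^{-vs}.
\]
This function is supported in $(-\frac12,\frac12)^d$. Counting the nonzero terms gives
\begin{equation}\label{eq:peak}
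\partial_1^k\Phi(0)=\|\partial_1^k\Phi\|_\infty=\zeta,\qquad|\partial_1^k\Phi(x)|\le\zeta/2\quad\text{if }|x|_\infty\ge2^{-v/2}.
\end{equation}
Summing a geometric series gives $|\nabla^n\Phi(x)|\le C\min\{1,(2^v|x|_\infty)^{-s}\}$. Since $d=2s$, it follows that
\begin{equation}\label{eq:energy}
\|\nabla^n\Phi\|_\infty\le C,\qquad\|\nabla^n\Phi\|_{L^2}^2\le Cv2^{-vd}\le C/S .
\end{equation}
Also, $\|\nabla^{n+1}\Phi\|_\infty\le C2^v$. Choose a grid $Y\subset[-\frac12,\frac12]^d$ of spacing $2^{-v/2}$ with $|Y|\ge2^{vd/2}\ge\sqrt S$.

\medskip\noindent\textbf{The construction.}
Let
\[
r_u=\lceil(20h_u/\log S)^{1/d}\rceil,\qquad A_u=Y^{\lceil r_u^d/2\rceil}.
\]
Then $\log|A_u|\ge5h_u$ and $r_u^d\asymp h_u/\log S$. For large $S_0$ we have $r_{u+1}/r_u\ge2^{S/d-1}\ge2^v\ge9$.

Start from $F_0=0$. At stage $u$, divide $\Omega$ into $r_u^d$ equal cubes $I$ with centers $x_I$. Select the $\lceil r_u^d/2\rceil$ cubes with the smallest values of $\int_I|\nabla^nF_{u-1}|^2$, resolving ties in a fixed order. The letter $a_u$ assigns a point $y_I\in Y$ to each selected cube, in that order. Set
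\[
F_u(x)=F_{u-1}(x)+\sum_{I\text{ selected}}\pm\,r_u^{-n}\Phi\bigl(r_u(x-x_I)-y_I\bigr).
\]
Each new term is supported inside its cube. Choose its sign so that its $n$-th derivative has nonpositive $L^2$ inner product with $\nabla^nF_{u-1}$, taking $+$ in case of a tie.

\medskip\noindent\textbf{The Sobolev bound.}
By the choice of signs and \eqref{eq:energy}, each stage increases $\|\nabla^nF_u\|_{L^2}^2$ by at most $C/S$. This quantity therefore stays bounded by $C$. At least half of all cubes have integral no smaller than that of a given selected cube. Hence the mean of $|\nabla^nF_{u-1}|^2$ on each selected cube is at most $C$. Moreover,
\[
\|\nabla^{n+1}F_{u-1}\|_\infty\le C2^v\sum_{u'<u}r_{u'}\le Cr_u .
\]
It follows that $|\nabla^nF_{u-1}|\le C$ throughout each selected cube. By \eqref{eq:energy}, $|\nabla^nF_u|\le C'$ there, with $C'$ independent of $u$ and $S$. Elsewhere $F_u=F_{u-1}$. Induction gives $\|\nabla^nF_S\|_\infty\le C'$. Since $F_S$ is compactly supported in the interior of $\Omega$, its lower derivatives are bounded as well. Thus $F(a):=cF_S$ belongs to $\X$ for a small constant $c$.

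\medskip\noindent\textbf{Separation.}
Suppose that $a$ and $a'$ first differ at $u$. They give the same $F_{u-1}$ and the same selected cubes, and $y_I\ne y_I'$ for one such cube. Evaluate $\partial_1^k$ at $x_I+y_I/r_u$. By \eqref{eq:peak}, the terms of stage $u$ differ there by at least $\zeta r_u^{-s}/2$, whatever their signs. The later stages change this difference by at most
\[
2\zeta\sum_{u'>u}r_{u'}^{-s}\le\zeta r_u^{-s}/4 .
\]
Consequently,
\[
\|F(a)-F(a')\|\ge c\,\zeta r_u^{-s}\asymp\frac{\log S}{\sqrt{S\log S}}\sqrt{\frac{\log S}{h_u}}=\frac{\log S}{\sqrt{Sh_u}} .
\]
This proves the proposition. \qed

\end{document}
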